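\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\e}{\epsilon}
\newcommand{\ff}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A reflection proof of the rate of convergence of approximate
greedy algorithms in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Temlyakov's theorem on the rate of convergence of
the Relaxed $E$-Greedy Algorithm with errors. The greedy step is estimated by
applying convexity to the opposite step. No derivative, support functional or
auxiliary algorithm is needed. We also give short proofs of his convergence and
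rate theorems for the related gradient and free relaxation algorithms.
\end{abstract}

\section{Introduction}

Let $E$ be a continuous convex function on a real Banach space $X$. We are
concerned with greedy methods for the problem
\begin{equation}\label{problem}
b:=\inf_{f\in A_1(\D)}E(f)
\end{equation}
and for its unconstrained version. Here $\D$ is a {\it symmetric dictionary},
that is, a set of unit vectors with $\D=-\D$ and with dense linear span, and
$A_1(\D)$ is its closed convex hull. The regularity of $E$ on a bounded set $S$
is measured by the modulus of smoothness
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\,\|y\|=1}
\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr),\qquad u\ge0.
$$
{\it Uniform smoothness} on $S$ means that $\rho(E,S,u)=o(u)$ as $u\to0$.

By a {\it $\de$-minimizer on a set $M$} we mean a point $y\in M$ with
$E(y)\le\inf_ME+\de$. Throughout, $\de_0,\de_1,\dots$ are numbers in $[0,1]$.
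The following algorithm is due to Zhang \cite{Z}.

\medskip
{\bf Relaxed $E$-Greedy Algorithm with errors (REGA($\{\de_k\}$)).}
Start from $G_0:=0$. For $m\ge1$ take as $G_m$ any $\de_{m-1}$-minimizer on
$$
\{G_{m-1}+\la(g-G_{m-1}):\ g\in\D,\ 0\le\la\le1\}.
$$

Its rate of convergence was found by Zhang \cite{Z} for $q=2$ and by Temlyakov
\cite[Theorems 1.3 and 3.4]{T} in general. We prove their theorem with an
explicit constant.

\begin{Theorem}\label{main}
Suppose that $\rho(E,A_1(\D),u)\le\gamma u^q$ with $1<q\le2$, and that
$\de_k\le c(k+1)^{-q}$ for $k\ge0$. Then the REGA($\{\de_k\}$) satisfies
$$
E(G_m)-b\le\bigl(2\gamma(2q)^q+c\bigr)\,m^{1-q},\qquad m=1,2,\dots.
$$
\end{Theorem}

In \cite[Theorem 1.3]{T} the condition on the errors reads $\de_k\le ck^{-q}$.
That form is covered by replacing $c$ with $\max(1,2^qc)$.

Let us compare our proof with the earlier ones. In \cite{T}, as in \cite{DT},
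a step of the REGA($\{\de_k\}$) is compared with a step of a weak Frank--Wolfe
algorithm, which was analyzed in \cite{T1}. Optimization of the step length
leads to a nonlinear recurrence, and three successive lemmas on sequences
\cite[Lemmas 3.3--3.5]{T} are used to solve it. The shortest route known to us
comes from the literature on the Frank--Wolfe algorithm; see \cite{J},
\cite[Section 4.3]{X} and \cite[Theorem 4]{RT}. There one inserts a prescribed
step length of order $1/m$, so that the recurrence stays linear. However, the
recurrence itself is still obtained by linearization. One introduces the
derivative (or a support functional, see \cite[Section 2.1]{DeT}), bounds the
error of the linear model, makes an auxiliary step which nearly minimizes that
model over $\D$, and returns to values of $E$ by the gradient inequality. Zhang's
averaging argument also starts from a Taylor expansion.

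Our contribution is to remove the linearization. The idea is as follows. If no
step {\it towards} an element of $\D$ lowers $E$ by much, then, by the definition
of $\rho$, no step {\it away from} an element of $\D$ raises $E$ by much. The
latter is an upper bound for a convex function, so it passes at once from $\D$
to $A_1(\D)$. But a step away from a point with a much smaller value of $E$ must
raise $E$ substantially.

Two ingredients are borrowed. Opposite steps are paired in the standard proof of
the bound for the linearization error \cite[Lemma 1.1]{T1}, where the backward
step is estimated through $E'$; we instead take its supremum over the
dictionary. The recurrence is summed with the weights $m^q$, a device which we
take from the analysis of inexact tensor methods by Doikov and Nesterov
\cite[Theorems 1 and 5]{DN}.

Section 2 contains the whole proof of Theorem \ref{main}. In Section 3 we prove
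the remaining theorems of \cite[Section 3]{T}. No result from the cited papers is
used in the proofs.

\section{The Relaxed $E$-Greedy Algorithm}

The function $u\mapsto E(x+uy)+E(x-uy)$ is even and convex, hence nondecreasing
for $u\ge0$. So the definition of $\rho$ gives
\begin{equation}\label{smooth}
E(x+h)\le 2E(x)-E(x-h)+2\rho(E,S,u),\qquad x\in S,\quad\|h\|\le u.
\end{equation}

\begin{Lemma}\label{reflection}
Let $x\in S$ and $\la\ge0$. Let $f$ belong to the closed convex hull of a set
$Z$ such that $\|z-x\|\le L$ for all $z\in Z$. Then
$$
\inf_{z\in Z}E(x+\la(z-x))\le(1-\la)E(x)+\la E(f)+2\rho(E,S,L\la).
$$
\end{Lemma}

\begin{proof}
We have
\begin{equation}\label{back}
\sup_{z\in Z}E(x-\la(z-x))\ \ge\ E(x-\la(f-x))\ \ge\ (1+\la)E(x)-\la E(f).
\end{equation}
The first inequality holds because $z\mapsto E(x-\la(z-x))$ is convex and
continuous. The second holds because $x$ is the average of $x-\la(f-x)$ and $f$
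with weights $\frac1{1+\la}$ and $\frac{\la}{1+\la}$. Now put $h=\la(z-x)$ and
$u=L\la$ in (\ref{smooth}), take the infimum over $z\in Z$, and use (\ref{back}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $f\in A_1(\D)$ and set $a_m:=E(G_m)-E(f)$; the sign of $a_m$ plays no role.
Since $G_{m-1}\in A_1(\D)$, Lemma \ref{reflection} with $x=G_{m-1}$, $Z=\D$ and
$L=2$ gives
$$
a_m\le(1-\la)a_{m-1}+2\gamma(2\la)^q+cm^{-q},\qquad 0\le\la\le1.
$$
Take $\la=1-(1-1/m)^q$, which is at most $q/m$ by Bernoulli's inequality, and
multiply by $m^q$:
\begin{equation}\label{telescope}
m^qa_m\le(m-1)^qa_{m-1}+2\gamma(2q)^q+c,\qquad m\ge1.
\end{equation}
Summing, we get $m^qa_m\le(2\gamma(2q)^q+c)m$. As $f\in A_1(\D)$ was arbitrary,
this is the theorem.
\end{proof}

\section{Other approximate greedy algorithms}

Three more algorithms are treated in \cite{T}. Each starts from $G_0:=0$, and we
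describe the $m$th iteration, writing $x:=G_{m-1}$. The first two involve a
weakness parameter $t\in(0,1]$ and require $E$ to be Fr\'echet differentiable.
For the third one, and for the REGA($\{\de_k\}$), we put $t:=1$.

\medskip
{\bf Weak Relaxed Greedy Algorithm with errors (WRGA($\{\de_k\}$)).}

(1) Select $\ff_m\in\D$ with
$\ip{-E'(x)}{\ff_m-x}\ge t\sup_{g\in\D}\ip{-E'(x)}{g-x}$.

(2) Take as $G_m$ a $\de_{m-1}$-minimizer on the segment $[x,\ff_m]$.

\medskip
{\bf Weak Greedy Algorithm with Free Relaxation and errors
(WGAFR($\{\de_k\}$)).}

(1) Select $\ff_m\in\D$ with
$\ip{-E'(x)}{\ff_m}\ge t\sup_{g\in\D}\ip{-E'(x)}{g}$.

(2) Take as $G_m$ a $\de_{m-1}$-minimizer on $\spn\{x,\ff_m\}$.

\medskip
{\bf $E$-Greedy Algorithm with Free Relaxation and errors
(EGAFR($\{\de_k\}$)).}
Take as $G_m$ a $\de_{m-1}$-minimizer on $\bigcup_{g\in\D}\spn\{x,g\}$.

\medskip
The next two theorems contain Theorems 3.1--3.6 and Proposition 3.1 of \cite{T}.

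\begin{Theorem}\label{relaxed}
Let $E$ be uniformly smooth on $A_1(\D)$, and let $G_m$ be produced by the
WRGA($\{\de_k\}$) or the REGA($\{\de_k\}$).

{\rm(i)} If $\de_k\to0$, then $E(G_m)\to b$.

{\rm(ii)} If $\rho(E,A_1(\D),u)\le\gamma u^q$ with $1<q\le2$, and
$\de_k\le c(k+1)^{-q}$, then
$$
E(G_m)-b\le C(q,\gamma,t,E,c)\,m^{1-q},\qquad m\ge1.
$$
\end{Theorem}

\begin{Theorem}\label{free}
Suppose that $D_1:=\{x:E(x)\le E(0)+1\}$ lies in the ball $\{\|x\|\le R\}$ and
that $E$ is uniformly smooth on $D_1$. Let $G_m$ be produced by the
WGAFR($\{\de_k\}$) or the EGAFR($\{\de_k\}$).

{\rm(i)} If $\de_k\to0$, then $E(G_m)\to\inf_XE$.

{\rm(ii)} Let $\rho(E,D_1,u)\le\gamma u^q$ with $1<q\le2$, and
$\de_k\le c(k+1)^{-q}$. If $E(f)\le\inf_XE+\e$ and $f/A\in A_1(\D)$, where
$\e\ge0$ and $A\ge1$, then
$$
E(G_m)-\inf_XE\le\e+\bigl(2\gamma q^q(R+1/t)^q+c\bigr)A^qm^{1-q},\qquad m\ge1.
$$
\end{Theorem}

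We prove the two theorems together. Fix a comparison point $f$, put
$a_m:=E(G_m)-E(f)$, and use the following notation.
$$
\begin{array}{l|c|c|c|c}
 & \text{admissible } f & S & L & \theta\\ \hline
\text{Theorem \ref{relaxed}} & f\in A_1(\D) & A_1(\D) & 2/t & t\\
\text{Theorem \ref{free}} & f/A\in A_1(\D),\ A\ge1 & D_1 & R+A/t & 1
\end{array}
$$

\begin{Lemma}\label{step}
For each of the four algorithms and every $m\ge1$,
\begin{equation}\label{rec}
a_m\le(1-\la)a_{m-1}+2\rho(E,S,L\la)+\de_{m-1},\qquad 0\le\la\le\theta.
\end{equation}
\end{Lemma}

\begin{proof}
All iterates lie in $S$. In Theorem \ref{relaxed} this follows from convexity of
$A_1(\D)$. In Theorem \ref{free} it holds because $0$ competes in every
minimization and $\de_k\le1$. Put $x:=G_{m-1}$.

For the REGA($\{\de_k\}$) and the EGAFR($\{\de_k\}$), apply Lemma
\ref{reflection} with $Z=\D$ and $Z=A\D$ respectively.

The other two algorithms are defined through $E'$, and for them we repeat, in
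rescaled form, the argument of \cite[Lemmas 3.1 and 4.1]{T1}. Let
$h:=(\ff_m-x)/t$ for the WRGA($\{\de_k\}$) and $h:=(A/t)\ff_m-x$ for the
WGAFR($\{\de_k\}$). Then $\|h\|\le L$, and step (2) gives
$E(G_m)\le E(x+\la h)+\de_{m-1}$ for $0\le\la\le\theta$. A bounded linear
functional has the same supremum on $\D$ as on $A_1(\D)$, so step (1) and
convexity give
$$
\ip{-E'(x)}{h}\ge\ip{-E'(x)}{f-x}\ge E(x)-E(f).
$$
Hence
$$
E(x-\la h)\ge E(x)+\la\ip{-E'(x)}{h}\ge(1+\la)E(x)-\la E(f),
$$
and (\ref{smooth}), applied to $\la h$, yields (\ref{rec}).
\end{proof}

\begin{proof}[Proof of Theorems \ref{relaxed} and \ref{free}]
(i) Fix $\la\in(0,\theta)$ so small that $\rho(E,S,L\la)$ is finite. Iterating
(\ref{rec}) with this $\la$, we get for $m>n$
$$
a_m\le(1-\la)^{m-n}a_n+\frac{2\rho(E,S,L\la)+\sup_{k\ge n}\de_k}{\la}.
$$
Let $m\to\infty$, then $n\to\infty$, and then $\la\to0$. This gives
$\limsup_m E(G_m)\le E(f)$ for every admissible $f$. Theorem \ref{relaxed}(i)
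follows, since $G_m\in A_1(\D)$. Theorem \ref{free}(i) follows as well, since $E$
is continuous and every element of the dense set $\spn\D$ is admissible with
some $A$.

(ii) Put $K:=2\gamma(qL)^q+c$. Exactly as in (\ref{telescope}), inequality
(\ref{rec}) gives
\begin{equation}\label{telescope2}
m^qa_m\le(m-1)^qa_{m-1}+K\qquad\text{whenever}\quad 1-(1-1/m)^q\le\theta.
\end{equation}
In Theorem \ref{free} we have $\theta=1$, so (\ref{telescope2}) holds for all
$m\ge1$ and $a_m\le Km^{1-q}$. Since $L\le(R+1/t)A$ and $A\ge1$, this is the
required bound.

In Theorem \ref{relaxed}, inequality (\ref{telescope2}) holds for
$m>n:=\lfloor q/t\rfloor$. For $m\le n$, (\ref{rec}) with $\la=0$ gives
$a_m\le B:=E(0)-b+cn$. Here $B\ge0$, and $B$ is finite because a continuous convex
function is bounded below on bounded sets. Therefore
$m^qa_m\le n^qB+Km\le(n^qB+K)m$ for all $m\ge1$. The constant does not depend on
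$f\in A_1(\D)$, and the proof is complete.
\end{proof}

\end{document}
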